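# Which XOR Clauses Keep Sums Short? A Dichotomy for Extensions of ⊕-Linear Horn Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Küsters and Truderung reduce protocol analysis with XOR to the XOR-free case for ⊕-linear Horn theories. Such a theory has only one clause that adds two unknown messages, the intruder's rule $I(x),I(y)\to I(x\oplus y)$. The reduction works because derivations in these theories need only short sums.

We determine which other clauses can be admitted. To a clause built from variables, $0$, $\oplus$ and pairwise distinct predicate symbols we attach a bipartite graph. If the component of the conclusion is a tree, then adding the clause to any ⊕-linear theory leaves a computable bound on the number of summands needed to derive XOR-free goals. Any finite set of such clauses can be added at once, and a reduction to the XOR-free case follows. Otherwise, there is a ⊕-linear theory for which this one extra clause destroys every computable bound, even one that depends on the goal. In the first case, the worst-case bound is doubly exponential in the number $m$ of ground summands used by the linear clauses. For $k$ intruders, each with its own XOR rule, it is $m\cdot 2^{\Theta(k)}$ when $k,m\ge2$.

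## 1 Introduction

Tools such as ProVerif [2] analyze a protocol for unboundedly many sessions by asking whether a goal is derivable from a Horn theory. Küsters and Truderung [8] extended this approach to XOR. They require the clauses to be *⊕-linear*: in every subterm $t\oplus t'$, one side is ground. One clause is exempt, the *⊕-rule* $I(x),I(y)\to I(x\oplus y)$. Their key proposition says that the exemption is harmless. There is a finite set $C$ of messages such that derivations of XOR-free goals never need a sum with two summands outside $C$.

What is special about the exempt clause? One might want a second copy of it, for a second intruder who cannot talk freely to the first. One might want an honest device to add two inputs, as in the key-part import commands of the IBM CCA API, which [8] has to rewrite separately. We ask for which clauses short sums continue to suffice. As far as we know, this question has not been considered before.

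**Contribution of this paper.** The *width* of a derivation is the largest number of summands outside $C$ in any of its sums. A clause is *pure* if its terms use only variables, $0$ and $\oplus$. Any clause can be made pure by moving its function symbols into linear clauses. We define a graph condition on pure clauses, *acyclicity*, and prove the following.

1. A ⊕-linear theory with finitely many additional acyclic clauses derives its XOR-free goals in width at most $2^{N2^{|C|}}+N$, where $N$ counts the arguments of the pure clauses (Theorem 1). The double exponential is necessary (Proposition 1). For these goals, the theory can be replaced by finitely many instances of its clauses, used without any equations (Theorem 2).

2. Every cyclic pure clause with pairwise distinct predicate symbols can be added to some ⊕-linear theory so that the required width has no computable bound (Theorem 3). Acyclicity is therefore the exact criterion for such clauses.

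3. With $k\ge2$ intruders and $|C|\ge2$, the worst-case width is $|C|\cdot2^{\Theta(k)}$ (Theorem 4). For fixed $k$, the reduction is singly exponential, as in [8].

Every cyclic clause with distinct predicates can express one of
$$P(x,y)\to R(x\oplus y)\quad(\mathrm F_1),\qquad\qquad P(x,y),\,Q(x\oplus y)\to R(x)\quad(\mathrm F_2).$$
The second obstruction is less expected, since it never outputs the sum that it tests. It becomes dangerous when one of $x,y$ contains the other as a subterm.

The negative result concerns the length of sums in a worst-case theory. It does not exclude other encodings of XOR, or short sums in a particular protocol with a cyclic clause. We have not implemented the reduction, and in the general acyclic case its size is triply exponential.

**Related work.** The closest result is Proposition 1 of [8], which is the case $k=1$ of Theorem 4. The structural maps of Section 3 generalize the operator $\Delta$ used to prove it. Chen, van Deursen and Pang [3] optimize the reduction and widen its scope for authentication by using bounded verification.

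Decidable classes with XOR are given in [4, 12, 15]. In particular, Verma's alternating XOR automata [15] allow clauses $P(x),Q(y)\to R(x\oplus y)$ for many predicates. These classes restrict the use of free function symbols. We put no restriction on that use, so our theories remain Turing complete. Several intruders are studied in [1] for a bounded number of sessions, with a set constructor in place of XOR. Tamarin supports XOR directly [7], and [6] surveys recent work on XOR in ProVerif. We know of no classification of clauses by width in this literature.

Several of our tools are familiar. Decomposing a clause along a tree is the standard treatment of acyclic queries [17], and tree-like parity constraints appear in SAT solving [9]. Classifying elements by the shared unary predicates they satisfy is common in the combination of theories [10, 16]. The reduction is a finite variant construction in the spirit of [5, 8]. Appendix B uses graph folding as in [13].

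**Structure of this paper.** Section 2 fixes notation. Section 3 defines acyclicity and bounds the width, and Section 4 derives the reduction. Section 5 treats cyclic clauses and Section 6 several intruders. Three proofs are deferred to the appendix.

## 2 Preliminaries

### Horn theories

A signature consists of $\oplus$, $0$ and finitely many free symbols. We identify ground terms that are equal modulo XOR and call them *messages*. They form an $\mathbb F_2$-vector space $V$. Its basis consists of the *standard* messages $f(v_1,\dots,v_n)$ with $f$ free. Two standard messages are equal only if their top symbols and arguments agree.

The *summands* of $v$ are the basis elements in its expansion. A standard message *occurs in* $v$ if it is a summand of $v$ or occurs in an argument of a summand. No standard message occurs in one of its own arguments.

A Horn theory is a finite set of clauses. We allow predicates of any arity; they can be coded by unary predicates on tuples. A *derivation* is a sequence of ground atoms over $V$, each following from earlier ones by an instance of a clause. We write $T\vdash_\oplus b$ if $b$ has a derivation from $T$, and $T\vdash b$ for syntactic derivability, where no equations are used.

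A *⊕-linear theory* consists of ⊕-linear clauses and the ⊕-rule. In [8], clauses are also *range-restricted*: each variable of the conclusion occurs in a premise. Our upper bounds do not need this, and the linear theories in our lower bounds satisfy it.

### Width

Fix a finite set $C$ of standard messages. Let $m=|C|$ and let $G$ be the span of $C$. Let $\operatorname{supp}(v)$ be the set of summands of $v$ outside $C$. Call $v$ *good* if $|\operatorname{supp}(v)|\le1$, and *bad* otherwise.

The *width* of $v$ is the maximum of $|\operatorname{supp}(u)|$, where $u$ is $v$ or an argument of a standard message occurring in $v$. We assume that the elements of $C$ have width at most 1. This holds, for example, if $C$ contains all standard messages occurring in its elements.

The width of an atom or derivation is the largest width of a message in it. The *width of a theory*, $\operatorname{wd}(T)$, is the least $w\ge1$ such that every derivable atom of width at most 1 has a derivation of width at most $w$. It is $\infty$ if there is no such $w$. Note that XOR-free goals have width at most 1.

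A term is *$C$-dominated* if it is built from variables, $0$, free symbols and the operations $t\mapsto c\oplus t$ with $c\in G$. Finitely many ⊕-linear clauses are always $C$-dominated, modulo XOR, for a suitable $C$. In this language, Proposition 1 of [8] says that $\operatorname{wd}(T)=1$ if $T$ consists of $C$-dominated clauses and the ⊕-rule.

### Running example

Let $I$ and $J$ be intruders, each with its own ⊕-rule, and let $C=\{c_1,c_2\}$. Take the facts
$$I(a_1),\quad I(a_2),\quad J(a_1\oplus c_1),\quad J(a_2\oplus c_2)$$
and the clause $I(x),\,J(x\oplus c_1\oplus c_2)\to\mathit{goal}$. All clauses other than the ⊕-rules are $C$-dominated. The goal is derivable, but only with $x=a_1\oplus a_2$. So the proposition of [8] fails for this $C$ once there are two intruders, and we have to allow larger widths.

## 3 Derivations of Bounded Width

The arguments of the atoms of a pure clause $\rho$ are vectors in the $\mathbb F_2$-space spanned by its variables. The distinct nonzero ones are the *forms* of $\rho$. We partition the forms in two ways.

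- *Clusters* are the classes of the equivalence relation generated by occurring in the same atom, whether a premise or the conclusion.
- A *circuit* is a minimal nonempty set of forms with sum $0$. Two forms are in the same *block* if they are equal or lie in a common circuit.

The blocks are the connected components of a matroid. In particular, they do partition the forms, and their spans form a direct sum [11, Chapter 4]. Hence a map from forms to messages is induced by a substitution if and only if its restriction to each block is.

**Definition 1.** The bipartite multigraph $\Gamma(\rho)$ has the clusters and the blocks as vertices. Each form is an edge joining its cluster to its block. The *root* is the cluster containing the forms of the conclusion, or a new isolated vertex if there are none. The clause is *acyclic* if the connected component of the root is a tree, and *cyclic* otherwise.

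A pure clause is *monadic* if all its predicates are unary, and *closed* if its conclusion is nullary. Both kinds are acyclic. In particular, so is the ⊕-rule. The clauses $\mathrm F_1$ and $\mathrm F_2$ are cyclic, because two edges join the cluster $\{x,y\}$ to the block $\{x,y,x\oplus y\}$.

Other clauses can be made pure by naming subterms. If $r(\bar x)$ is $C$-dominated, replace an occurrence of $r(\bar t)$ by a fresh variable $u$, add a premise $F(u,\bar t)$ with $F$ new, and add the fact $F(r(\bar x),\bar x)$. Deleting the $F$-atoms from a derivation gives a derivation in the old theory, so upper bounds on width carry over.

For example, the CCA import commands have the shape $I(y),I(\{x\}_c)\to I(\{x\oplus y\}_{c'})$ with ground keys $c,c'$. This becomes
$$I(y),\ I(u),\ F(u,x),\ F'(v,x\oplus y)\ \to\ I(v),$$
which is acyclic.

**Theorem 1.** *Let $T$ consist of $C$-dominated clauses and acyclic pure clauses. Suppose that the pure clauses have at most $N\ge1$ forms in total. Then*
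$$\operatorname{wd}(T)\le 2^{N2^m}+N.$$

**Proposition 1.** *There is a fixed set of four monadic clauses such that, for every $m\ge1$, adding suitable $C$-dominated clauses with $|C|=m$ gives a theory of width at least $2^{2^m-1}$.*

Proposition 1 is proved in Appendix A. The idea for Theorem 1 is that the two kinds of clauses have different symmetries. Dominated clauses commute with maps that respect the free symbols, while pure clauses commute with linear maps. We go through a derivation with maps of both kinds, and repeatedly use one kind to construct the other.

**Proof of Theorem 1.** We first simplify the pure clauses.

**Lemma 1.** *It suffices to prove the following. If every clause of $T$ is $C$-dominated, monadic or closed, the monadic clauses use at most $p$ predicates, and each closed clause has at most $q\ge1$ forms, then $\operatorname{wd}(T)\le2^{p2^m}+q$.*

*Proof.* Let $\rho$ be acyclic. Introduce a unary predicate $T_e$ for every edge $e$ of the root's tree, and a nullary predicate $\mathit{ok}$. Replace $\rho$ by the following clauses. In each case, $e$ is the parent edge of the vertex and $e_1,\dots,e_r$ are its child edges.

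- For a block, take the monadic clause $T_{e_1}(e_1),\dots,T_{e_r}(e_r)\to T_e(e)$.
- For a cluster other than the root, replace each of its forms $d$ by a variable $y_d$. Take the clause whose premises are the premises of $\rho$ in this cluster and $T_{e_1}(y_{e_1}),\dots,T_{e_r}(y_{e_r})$, and whose conclusion is $T_e(y_e)$.
- For the root, do the same, but use the conclusion of $\rho$ and add the premise $\mathit{ok}$.
- Collect all remaining premises of $\rho$ in one closed clause with conclusion $\mathit{ok}$.

The cluster clauses contain no $\oplus$, so they are dominated. Each form belongs to exactly one cluster and one block, and substitutions can be chosen block by block. By induction on the tree, $T_e(v)$ follows exactly when the part below $e$ can be satisfied with $e$ taking the value $v$.

So the new clauses yield the conclusion of $\rho$ exactly when $\rho$ does, and deleting the auxiliary atoms from a derivation gives a derivation in the old theory. We can take $p=q=N$. ∎

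Assume now that $T$ is as in Lemma 1. Put $w_0=2^{p2^m}$ and $w=w_0+q$. Let $D$ be the set of atoms with a derivation of width at most $w$. If the premises of a clause instance are in $D$ and its conclusion has width at most $w$, then the conclusion is in $D$.

A map $\delta:V\to V$ is *structural* if, for all $c\in G$ and all free $f$,
$$\delta(0)=0,\qquad \delta(c\oplus v)=c\oplus\delta(v),\qquad \delta(f(v_1,\dots,v_n))=f(\delta v_1,\dots,\delta v_n).$$
By induction, such a map fixes every message of width at most 1, and $\delta(t\theta)=t(\delta\circ\theta)$ for every dominated term $t$.

By a *linear map* we always mean an $\mathbb F_2$-linear map $\mu:V\to V$ that is the identity on $G$. It satisfies $\mu(t\theta)=t(\mu\circ\theta)$ for every argument $t$ of a pure clause. Both kinds of maps are applied to atoms argument by argument.

Every linear $\mu$ determines a structural map $\hat\mu$ by recursion:

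- $\hat\mu(v)=\mu(v)$ if $v$ is bad or lies in $G$;
- $\hat\mu(c\oplus f(\bar v))=c\oplus f(\hat\mu\bar v)$ if $c\in G$ and $f(\bar v)\notin C$.

This map fixes all messages of width at most 1, so the third structural equation also holds when $f(\bar v)\in C$. If all values of $\mu$ have width at most $w$, so do all values of $\hat\mu$.

Fix a derivation $b_1,\dots,b_n$ whose last atom has width at most 1. An atom $P(v)$ is *shared* if $P$ occurs in a monadic clause. It is called good or bad according to $v$.

**Definition 2.** Consider maps all of whose values have width at most $w$. Such a map is *$i$-safe* if

- it is structural and sends every bad shared atom among $b_1,\dots,b_i$ into $D$, or
- it is linear and sends every good shared atom among $b_1,\dots,b_i$ into $D$.

The letters $\delta$ and $\mu$ will indicate which case is meant. We shall prove two statements for every $i$.

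- $(\mathrm S_i)$: Every $i$-safe structural map sends all of $b_1,\dots,b_i$ into $D$.
- $(\mathrm L_i)$: Every $i$-safe linear map sends all shared atoms among $b_1,\dots,b_i$ into $D$.

The next two lemmas convert between the two kinds of maps. The first is immediate, since $\hat\mu$ and $\mu$ agree on bad messages.

**Lemma 2.** *If $(\mathrm L_i)$ holds and $\mu$ is $i$-safe, then $\hat\mu$ is $i$-safe.*

**Lemma 3.** *Suppose that $(\mathrm S_i)$ holds and that $\delta$ is $i$-safe.*

*(a) There is an $i$-safe linear map $\mu$ whose image lies in the span of $G$ and at most $w_0$ standard messages of width at most $w$.*

*(b) Change this $\mu$ at up to $q$ standard messages $a\notin C$, giving each a value $\delta_a(a)$ for some $i$-safe structural map $\delta_a$. The resulting linear map is still $i$-safe.*

*Proof.* (a) The *color* of a standard message $a\notin C$ is the set of pairs $(P,c)$, with $c\in G$, such that $P(c\oplus a)$ is a shared atom among $b_1,\dots,b_i$. There are at most $w_0$ colors. Choose one representative of each color that occurs, and put $\mu(a)=\delta(a^*)$, where $a^*$ represents the color of $a$. The image is as claimed, so its elements have width at most $w$.

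If $P(c\oplus a)$ is a shared atom among $b_1,\dots,b_i$, then so is $P(c\oplus a^*)$. Hence
$$\mu(P(c\oplus a))=\delta(P(c\oplus a^*))\in D$$
by $(\mathrm S_i)$. An atom $P(c)$ with $c\in G$ is fixed by both $\mu$ and $\delta$, so $(\mathrm S_i)$ covers it as well.

(b) The new image lies in the span of $G$ and at most $w_0+q=w$ standard messages of width at most $w$. A good shared atom $P(c\oplus a)$ with $a$ changed is now sent to $\delta_a(P(c\oplus a))$, which is in $D$ by $(\mathrm S_i)$. The other good shared atoms keep their images. ∎

**Lemma 4.** *The statements $(\mathrm S_i)$ and $(\mathrm L_i)$ hold for all $i\le n$.*

*Proof.* Both are vacuous for $i=0$. Assume them for $i-1$. An $i$-safe map is $(i-1)$-safe, so only $b_i$ needs attention. Suppose it is obtained from a clause with the substitution $\theta$.

*Case 1: the clause is dominated.* Every $(i-1)$-safe structural map sends the premises into $D$ and commutes with the clause. It therefore sends $b_i$ into $D$. This proves $(\mathrm S_i)$.

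For $(\mathrm L_i)$, let $\mu$ be $i$-safe and $b_i$ shared. If $b_i$ is good, there is nothing to prove. Otherwise $\mu(b_i)=\hat\mu(b_i)$. The map $\hat\mu$ is $(i-1)$-safe by Lemma 2, so this atom is in $D$.

*Case 2: the clause is monadic.* Its premises are shared. Every $(i-1)$-safe linear map sends them into $D$ and commutes with the clause, so it sends $b_i$ into $D$. This proves $(\mathrm L_i)$.

For $(\mathrm S_i)$, let $\delta$ be $i$-safe and $b_i=P(v)$. If $v$ is bad, there is nothing to prove. If $v$ is good, Lemma 3 gives an $(i-1)$-safe $\mu$ that agrees with $\delta$ on $\operatorname{supp}(v)$. Then $\delta(b_i)=\mu(b_i)\in D$.

*Case 3: the clause is closed.* Then $b_i$ is not shared, so $(\mathrm L_i)$ holds. For $(\mathrm S_i)$, suppose that an $i$-safe $\delta$ is given. We must show that $b_i\in D$.

Let $a_1,\dots,a_r$, with $r\le q$, be the elements of the supports of those values $e\theta$ of forms that are good. Order them so that $a_l$ does not occur in $a_j$ for $l>j$. Take an $(i-1)$-safe $\mu_0$ from Lemma 3(a). Obtain $\mu_j$ from $\mu_{j-1}$ by setting
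$$\mu_j(a_j)=\hat\mu_{j-1}(a_j).$$
By Lemmas 2 and 3(b), all $\mu_j$ and $\hat\mu_j$ are $(i-1)$-safe.

The value $\hat\mu(a_j)$ depends only on the values of $\mu$ at standard messages occurring in the arguments of $a_j$. None of $a_j,\dots,a_r$ is among these. Hence
$$\hat\mu_r(a_j)=\hat\mu_{j-1}(a_j)=\mu_r(a_j).$$
So $\mu_r$ and $\hat\mu_r$ agree on the value of every form, whether good or bad. The premises instantiated by $\mu_r\circ\theta$ are therefore the $\hat\mu_r$-images of the original premises. They lie in $D$ by $(\mathrm S_{i-1})$, and so $b_i\in D$. ∎

It remains to show that an $i$-safe structural map exists for every $i$. For $i=0$, take $\hat\mu$ with $\mu$ the projection onto $G$. Now let $\delta$ be $(i-1)$-safe. If $b_i$ is not a bad shared atom, then $\delta$ is $i$-safe. Otherwise, the $(i-1)$-safe linear map $\mu$ from Lemma 3 is $i$-safe, and so is $\hat\mu$ by Lemma 2.

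An $n$-safe structural map fixes $b_n$, so $b_n\in D$ by $(\mathrm S_n)$. This proves Theorem 1. ∎

## 4 The Reduction

A bound on the width makes it possible to list, in advance, all the ways in which summands can cancel in a clause.

### 4.1 The Reduction Function

Write $[t_1,\dots,t_n]$ for the right-nested sum of the $t_i$, with $[\,]=0$ and $[t]=t$. Fix a computable linear order on standard messages. The *normal form* $\ulcorner v\urcorner$ is the term defined by
$$\ulcorner f(\bar v)\urcorner=f(\ulcorner\bar v\urcorner),\qquad \ulcorner a_1\oplus\dots\oplus a_n\urcorner=[\ulcorner a_1\urcorner,\dots,\ulcorner a_n\urcorner]\quad\text{for } a_1<\dots<a_n.$$

Given $w$ and a clause $\rho$ of size $|\rho|$, take variables $y_1,\dots,y_\nu$ with $\nu=|\rho|^2(w+m)$. For a set $Y$ of these variables, let $[Y]$ be their sum in the order of their indices.

A *table* assigns such a set $Y_t$ to every subterm $t$ of $\rho$, subject to three conditions: $Y_0=\emptyset$; the set $Y_{t\oplus t'}$ is the symmetric difference of $Y_t$ and $Y_{t'}$; and $Y_t$ is a singleton if $t$ has a free top symbol.

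For each table, consider the syntactic equations
$$[Y_{f(t_1,\dots,t_n)}]=f([Y_{t_1}],\dots,[Y_{t_n}])$$
for all subterms with a free top symbol. If they have a most general unifier $\sigma$, replace each argument $t$ of each atom of $\rho$ by $[Y_t]\sigma$. Let $T^w$ be the set of all clauses obtained in this way from clauses of $T$. It can be computed in time exponential in a polynomial of $|T|$, $m$ and $w$.

**Theorem 2.** *Let $T$ consist of $C$-dominated and pure clauses, with $\operatorname{wd}(T)\le w$. Every clause of $T^w$ is, modulo XOR, an instance of a clause of $T$. For every ground atom $b$ of width at most 1,*
$$T\vdash_\oplus b\iff T^w\vdash\ulcorner b\urcorner.$$

By Theorem 1, a suitable $w$ is computable when the pure clauses are acyclic.

### 4.2 Example

In the running example, order the constants as $a_1<a_2<c_1<c_2$. For the ⊕-rule of $J$, the table with $Y_x=\{y_1,y_3\}$ and $Y_y=\{y_2,y_4\}$ gives
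$$J(y_1\oplus y_3),\ J(y_2\oplus y_4)\ \to\ J(y_1\oplus(y_2\oplus(y_3\oplus y_4))).$$
This clause performs the step of $J$ in the attack without using any equation.

### 4.3 Proof of Theorem 2

Given a table with unifier $\sigma$, put $\tau(x)=[Y_x]\sigma$. By induction on $t$, the terms $[Y_t]\sigma$ and $t\tau$ are equal modulo XOR. This proves the first claim and the implication from right to left.

For the converse, take a derivation of width at most $w$, and a step that uses $\rho$ with the substitution $\theta$. If $\rho$ is dominated, the value of every nonground subterm has width at most $w$. If $\rho$ is pure, we can choose $\theta$ with values in the span of the values of the forms. In both cases, the value of each subterm has at most $|\rho|(w+m)$ summands.

List all these summands as $a_1<\dots<a_l$, where $l\le\nu$. Put $y_j$ in $Y_t$ exactly when $a_j$ is a summand of $t\theta$. This is a table. The substitution $y_j\mapsto\ulcorner a_j\urcorner$ sends $[Y_t]$ to $\ulcorner t\theta\urcorner$, so it solves the equations. The normalized step is therefore a syntactic instance of a clause of $T^w$. ∎

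## 5 Cyclic Clauses

We now show that acyclicity cannot be weakened. Write $\bar n$ for the numeral $s^n(o)$.

**Theorem 3.** *Let $\rho$ be a cyclic pure clause with pairwise distinct predicate symbols. There is a range-restricted ⊕-linear theory $T$ with the following property. No computable function $g$ is such that every atom $\mathit{Goal}(\bar u)$ derivable from $T\cup\{\rho\}$ has a derivation of width at most $g(u)$.*

The choice of $C$ does not matter here, since changing it alters widths by at most a constant. Together with Theorem 1, this gives the dichotomy.

**Corollary 1.** *A pure clause $\rho$ with pairwise distinct predicate symbols is acyclic if and only if $T\cup\{\rho\}$ has finite width for every ⊕-linear theory $T$ and every $C$ that dominates its linear clauses.*

We first treat the two obstructions. A *copy* of $\mathrm F_1$ or $\mathrm F_2$ is that clause with arbitrary predicates in place of $P,Q,R$.

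**Lemma 5.** *For each $\mathrm F\in\{\mathrm F_1,\mathrm F_2\}$, there is a theory $T_0$ of ⊕-free clauses and copies of $\mathrm F$ whose goals $\mathit{Goal}(\bar u)$ have no computable bound on their width.*

*Proof.* Let $\alpha$ be a list of ⊕-free atoms and let $t,t'$ be ⊕-free terms. Using a clause $\alpha\to P(t,t')$ with $P$ new, a copy of $\mathrm F_1$ expresses $\alpha\to R(t\oplus t')$. In the same way, a copy of $\mathrm F_2$ expresses $\alpha,Q(t\oplus t')\to R(t)$.

In both cases we can express *sum rules* $A(x),B(y)\to S(x\oplus y)$. For $\mathrm F_2$, write such a rule as $B(y),A(z\oplus y)\to S(z)$.

Let $f$ be a binary free symbol and put $U_n=\{f(z,\bar n):z\in V\}$. Indices $j$ are taken modulo 3. Using ⊕-free clauses, define the following predicates:

- $N_j$ holds on the numerals $\bar n$ with $n\equiv j$;
- $L_j$ holds on the union of the $U_n$ with $n\equiv j$;
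- $Z_0$ and $Z_1$ hold on $U_0$ and $U_1$.

*Step 1: linking consecutive levels.* We define predicates $M_j$ that hold exactly on
$$\bigcup_{n\equiv j}(U_n\oplus U_{n+1}).\tag{1}$$
With $\mathrm F_1$, use $N_j(y)\to M_j(f(z,y)\oplus f(z',s(y)))$. With $\mathrm F_2$, use
$$\begin{aligned}
Z_0(x),\ Z_1(y)&\to M_0(x\oplus y), &&(2)\\
M_j(x),\ L_{j+2}(y)&\to K_j(x\oplus y), &&(3)\\
N_j(y),\ K_j(f(x,y)\oplus x)&\to R_j(f(x,y)), &&(4)\\
R_j(f(x,y)),\ L_{j+1}(x\oplus f(z,s(s(y))))&\to M_{j+1}(x). &&(5)
\end{aligned}$$

We show by induction on $n$ that all elements of (1) are derived. Clause (2) handles $n=0$. Let $n\equiv j$ and $x=u'\oplus u''$, with $u'\in U_{n+1}$ and $u''\in U_{n+2}$. By induction, $M_j(f(x,\bar n)\oplus u')$ is derivable. Clauses (3), (4) and (5) then give $K_j(f(x,\bar n)\oplus x)$, $R_j(f(x,\bar n))$ and $M_{j+1}(x)$.

To see that nothing else is derived, use induction on the derivation. Suppose (4) is applied with $y=\bar n$. Then
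$$f(x,\bar n)\oplus x=u\oplus u'\oplus u'',$$
where $u\in U_l$ and $u'\in U_{l+1}$ for some $l\equiv j$, and $u''$ satisfies $L_{j+2}$. The message $f(x,\bar n)$ is not a summand of its own argument $x$, so it is one of $u,u',u''$. Comparing residues shows that it is $u$. Hence $l=n$ and $x=u'\oplus u''$.

The second premise of (5) now forces $u''=f(z,\overline{n+2})$. So $x\in U_{n+1}\oplus U_{n+2}$, as required.

*Step 2: forcing long sums.* Using sum rules, let $S_0$ hold on the span of $M_0$. Let $S_1$ hold on the span of $M_1$, $M_2$ and $Z_0$. Add the rule $S_0(x),S_1(y)\to S(x\oplus y)$. By telescoping, $S(f(0,\bar n))$ is derivable for every $n$.

Define a linear function $\ell$ on the span of all $U_i$ by sending every element of $U_i$ to the $i$th unit vector $\epsilon_i$. The vectors $\epsilon_0$ and $\epsilon_i+\epsilon_{i+1}$, for $i\ge0$, are linearly independent. The image of $S_0$ is spanned by the $\epsilon_i+\epsilon_{i+1}$ with $i\equiv0$, and the image of $S_1$ by the remaining vectors.

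So if $S_0(x)$ and $S_1(y)$ hold and $x\oplus y=f(0,\bar n)$, then
$$\ell(x)=\sum_{i<n,\ i\equiv0}(\epsilon_i+\epsilon_{i+1}).$$
Every derivation of $S(f(0,\bar n))$ thus contains a message with at least $2n/3$ summands.

*Step 3: the halting problem.* Horn clauses without XOR define all recursively enumerable relations on numerals [14]. Add such clauses for $\mathit{Halt}(\bar u,\bar n)$, meaning that Turing machine number $u$ stops after exactly $n$ steps. Add
$$\mathit{Halt}(x,y),\ S(f(0,y))\to\mathit{Goal}(x).$$
A computable bound on the width would give a computable bound on the running time of all halting machines, which is impossible. ∎

The next lemma finds one of the obstructions inside any cyclic clause. It is proved in Appendix B.

**Lemma 6.** *Let $\rho$ be a cyclic pure clause with a unary conclusion $X(h)$. There are forms $e_1,e_2,e_3$ and a subspace $Z$ such that:*

1. *$Z$ is spanned by forms that occur in premises and by sums of two forms that occur in one premise;*
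2. *$e_1$ and $e_2$ occur in one premise;*
3. *modulo $Z$, the forms $e_1,e_2$ are independent, $e_3=e_1\oplus e_2$, and $h$ equals one of $e_1,e_2,e_3$.*

**Proof of Theorem 3.** Let $X_0(\bar t)$ be the conclusion of $\rho$, and let $h$ be a fresh variable. Put the clause $X_0(\bar y),X'(\bar y,h)\to X(h)$ into $T$, with $X',X$ new. Together with $\rho$, it acts as the clause $\rho'$ that has the premises of $\rho$, the further premise $X'(\bar t,h)$, and the conclusion $X(h)$. This clause is still cyclic and has distinct predicates.

Apply Lemma 6 to $\rho'$. If $h\equiv e_3$ modulo $Z$, let $\mathrm F=\mathrm F_1$. Otherwise we may assume $h\equiv e_1$, and we let $\mathrm F=\mathrm F_2$. In this case $e_3$ is not $h$, so it occurs in a premise.

*Expressing $\mathrm F$.* For an argument $t$ of $\rho'$, let $y_t$ be $0$ if $t\in Z$. Otherwise let it be a variable that depends only on $t$ modulo $Z$.

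For each premise $X_l(t_1,\dots,t_n)$ of $\rho'$, put into $T$ one clause with conclusion $X_l(y_{t_1},\dots,y_{t_n})$. Its premises are $\mathit{Dom}(y)$ for all its variables $y$. Add the premise $P(y_{e_1},y_{e_2})$ to one such clause that contains $e_1$ and $e_2$. If $\mathrm F=\mathrm F_2$, also add $Q(y_{e_3})$ to one that contains $e_3$. Finally, add $X(z)\to R(z)$.

The predicate $\mathit{Dom}$, defined below, will hold on a subspace that contains all arguments of derivable $P$-atoms.

By item 1 of Lemma 6, every substitution with which $\rho'$ can be applied vanishes on $Z$. By item 3, the application is then an application of $\mathrm F$. Conversely, any values for $e_1,e_2$ extend to a substitution that vanishes on $Z$ and takes values in their span. So these clauses derive the same $R$-atoms as one copy of $\mathrm F$.

*Using only one copy.* Take $T_0$ from Lemma 5, with predicates disjoint from those above. Let $V_0$ be the space of messages over its signature, and let $P_i,Q_i,R_i$ now name the predicates of its $i$th copy of $\mathrm F$. Take a new constant $c_i$ for each copy, and let $C$ be the set of these constants.

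Put into $T$ the ⊕-rule, the fact $I(0)$, and $I(x_1),\dots,I(x_n)\to I(f(x_1,\dots,x_n))$ for each free symbol $f$ of $T_0$. Thus $I$ holds exactly on $V_0$. Add $I(x)\to\mathit{Dom}(x\oplus c)$ for all $c\in G$.

Add the ⊕-free clauses of $T_0$, with an extra premise $I(x)$ for each variable $x$. In place of the $i$th copy of $\mathrm F$, add
$$P_i(x,y)\to P(x\oplus c_i,y),\qquad Q_i(z)\to Q(z\oplus c_i),\qquad R(z\oplus c_i),I(z)\to R_i(z),$$
omitting the middle clause for $\mathrm F_1$.

The predicates of $T_0$ hold only on $V_0$, and the cosets $V_0\oplus c_i$ are disjoint. Different copies therefore cannot interfere. The theory $T$ is ⊕-linear and range-restricted, and $T\cup\{\rho\}$ derives the same goals as $T_0$. Deleting the auxiliary atoms from any of its derivations leaves a derivation from $T_0$. Lemma 5 completes the proof. ∎

## 6 Several Intruders

The bound of Theorem 1 improves considerably when the only pure clauses are ⊕-rules.

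**Theorem 4.** *Let $T$ consist of $C$-dominated clauses and the ⊕-rules for $k\ge1$ predicates $I_1,\dots,I_k$.*

*(a) We have $\operatorname{wd}(T)\le1+m\big((k-2)2^{k-1}+1\big)$.*

*(b) If $T$ contains $I_j(x)\to I_{j+1}(x)$ for all $j<k$, then $\operatorname{wd}(T)=1$.*

*(c) For all $k,m\ge2$, some theory of the form described in the first sentence has width at least $m\,2^{\lfloor(k-2)/3\rfloor}$.*

For $k=1$, part (a) gives the result of [8]. For $k=2$, the worst case is $m$ or $m+1$. Part (b) covers intruders that model successive phases, with knowledge passed forward.

*Proof.* We repeat the proof of Theorem 1 with shared predicates $I_1,\dots,I_k$, with $q=1$, and with a smaller $w_0$. Only Lemma 3(a) needs a new proof.

For a standard message $a\notin C$, let $J(a)$ be the set of $j$ such that some $I_j(a\oplus c)$ with $c\in G$ is among $b_1,\dots,b_i$. Choose one such $c$ and call it $c_j(a)$. Put $\mu(a)=0$ if $J(a)$ is empty.

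(a) For nonempty $J$, consider the vectors $(c_j(a))_{j\in J}\in G^J$ with $J(a)=J$. Modulo the diagonal of $G^J$, they span a space of dimension at most $(|J|-1)m$. Choose a set $B_J$ of messages whose vectors form a basis of it. The total number chosen is at most
$$w_0=m\sum_{J\ne\emptyset}(|J|-1)=m\big((k-2)2^{k-1}+1\big).$$

For each $a$ with $J(a)=J$, there are $d\in G$ and $B\subseteq B_J$ such that $c_j(a)=d\oplus\bigoplus_{a'\in B}c_j(a')$ for all $j\in J$. Define
$$\mu(a)=d\oplus\bigoplus_{a'\in B}\delta(a').$$
If $I_j(a\oplus c)$ is among $b_1,\dots,b_i$, then
$$\mu(a\oplus c)=\delta(a\oplus c)\ \oplus\ \delta(a\oplus c_j(a))\ \oplus\bigoplus_{a'\in B}\delta(a'\oplus c_j(a')).$$
For each term $v$ on the right, $I_j(v)\in D$ by $(\mathrm S_i)$. All partial sums have width at most $w_0+1=w$. The ⊕-rule of $I_j$ therefore gives $I_j(\mu(a\oplus c))\in D$. Atoms $I_j(c)$ with $c\in G$ are handled as before.

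(b) Take $w_0=0$ and $\mu(a)=c_l(a)$, where $l=\min J(a)$. If $I_j(a\oplus c)$ is among $b_1,\dots,b_i$, then $j\ge l$ and
$$\mu(a\oplus c)=\delta(a\oplus c)\oplus\delta(a\oplus c_l(a)).$$
The first term satisfies $I_j$ in $D$. The second satisfies $I_l$, and hence $I_j$ by the forwarding clauses. Apply the ⊕-rule.

Part (c) is proved in Appendix C. ∎

For fixed $k$, the width is linear in $m$. The reduction of Theorem 2 then runs in time exponential in a polynomial of $|T|$ and $m$.

## Appendix A. Proofs for Section 3

### Proof of Proposition 1

Let $r=2^m-1$ and enumerate $G$ as $g_0,\dots,g_r$. Take constants $a_\sigma\notin C$ for $\sigma\in\{0,1\}^r$. The monadic clauses are the ⊕-rule for $I$ and the three clauses
$$\begin{aligned}
X_\beta(x\oplus z),\ X_\beta(y\oplus z)&\to X_\beta(x\oplus y\oplus z)\qquad(\beta=0,1),\\
A(x\oplus z),\ A(y\oplus z),\ X_0(x\oplus z),\ X_1(y\oplus z)&\to B(x\oplus y\oplus z),
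\end{aligned}$$
each with the additional premises $I(x),I(y),H(z)$.

The facts are all $I(a_\sigma)$, all $H(g_j)$, all $A(a_\sigma\oplus g_0)$, and $X_\beta(a_\sigma\oplus g_j)$ whenever $j<r$ and $\sigma_{j+1}=\beta$. The remaining clauses are
$$B(x\oplus g_j),I(x)\to A(x\oplus g_{j+1})\quad(j<r),\qquad A(x\oplus g_r),I(x)\to\mathit{goal}.$$

Let $x$ range over the span of the $a_\sigma$. For $j<r$, the atom $X_\beta(x\oplus g_j)$ is derivable exactly when all summands $a_\sigma$ of $x$ have $\sigma_{j+1}=\beta$. The messages $x$ and $y$ combined by the clause for $B$ therefore have disjoint supports. By induction, a derivable $A(x\oplus g_j)$ has $|\operatorname{supp}(x)|=2^j$.

Also by induction, $A(x\oplus g_j)$ is derivable whenever $x$ is the sum of all $a_\sigma$ with a given suffix $\sigma_{j+1}\cdots\sigma_r$. So the goal is derivable, and it needs width $2^r$. ∎

## Appendix B. Proofs for Section 5

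### Proof of Lemma 6

*Merging blocks.* Suppose that the root's component contains at least two blocks. Since it is connected, one of its clusters meets two blocks. The conclusion is unary, so some premise in this cluster contains forms $e,e'$ from different blocks. Pass to the quotient by $e\oplus e'$.

The spans of the blocks form a direct sum. Hence no form becomes zero, and $e,e'$ are the only forms that become equal. The quotient map is injective on the span of each block, so forms from one block remain in one block. The blocks of $e$ and $e'$ now share a form, and so they merge. The spans of the resulting sets still form a direct sum, so no further blocks merge. The clusters change only by the identification of $e$ with $e'$.

The component thus stays connected and loses one vertex and one edge. It is still not a tree.

Repeat until the component has a single block $B$. This block contains $h$. Since the component is not a tree, one of its clusters contains two forms. Hence some premise contains two distinct forms $e_1,e_2\in B$. We continue in the quotient reached so far.

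*Moving $h$ into a circuit.* Choose a circuit $K$ containing $e_1,e_2$, and let $U$ be its span. There is a set $Y\subseteq B$ with
$$h\in U+\operatorname{span}Y,\qquad h\notin\operatorname{span}Y.$$
Indeed, take $Y=\emptyset$ if $h=e_1$. Otherwise take a circuit through $h$ and $e_1$, and remove these two forms.

Choose $Y$ minimal under inclusion. Then $h=u\oplus\bigoplus Y$ for some nonzero $u\in U$. No nonempty subset of $Y$ has its sum in $U$, because such a subset could be removed from $Y$. So $U\cap\operatorname{span}Y=0$.

*Contracting to three forms.* Write $u=\bigoplus S$, where $S$ is a nonempty proper subset of $K$. Choose $e_3\in K\setminus\{e_1,e_2\}$ so that $S$ contains one or two of $e_1,e_2,e_3$. If $S$ contains neither $e_1$ nor $e_2$, choose $e_3\in S$. If it contains both, choose $e_3\notin S$. Otherwise any choice works, and a choice exists because $|K|\ge3$.

Now set all forms of $Y$ and of $K\setminus\{e_1,e_2,e_3\}$ to zero. Since $U\cap\operatorname{span}Y=0$, the set $\{e_1,e_2,e_3\}$ becomes a circuit. The form $h$ becomes the sum of one or two of its elements, and hence equals one of them.

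In particular, $h$ is not among the forms set to zero, so all of those occur in premises. Let $Z$ be the kernel of the composite of all the quotient maps, and lift $e_1,e_2,e_3$ to forms of $\rho$, taking $e_1,e_2$ in their common premise. ∎

## Appendix C. Proofs for Section 6

### Proof of Theorem 4(c)

Let $r=\lfloor(k-2)/3\rfloor$ and $C=\{c_1,\dots,c_m\}$. Put $c=c_1\oplus\dots\oplus c_m$, $d_0=c_1$ and $d_1=c\oplus c_1$. As $m\ge2$, the messages $d_0,d_1$ are independent.

Take constants $a_{\sigma,i}$ for $\sigma\in\{0,1\}^r$ and $1\le i\le m$. We use $3r+2\le k$ intruders, with the following initial knowledge:

- $X$ knows all $a_{\sigma,i}$;
- $X_{j,\beta}$, for $1\le j\le r$ and $\beta\in\{0,1\}$, knows the $a_{\sigma,i}$ with $\sigma_j=\beta$;
- $A_0$ knows all $a_{\sigma,i}\oplus c_i$;
- $A_1,\dots,A_r$ know nothing.

The dominated rules are
$$A_{j-1}(x\oplus c),\ X_{j,\beta}(x)\to A_j(x\oplus d_\beta),\qquad A_r(x\oplus c),\ X(x)\to\mathit{goal}.$$

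For a word $\tau$ of length $r-j$, let $x_\tau$ be the sum of all $a_{\sigma,i}$ such that $\sigma$ ends in $\tau$. The atom $A_j(x_\tau\oplus c)$ is derivable by induction on $j$, using $x_\tau=x_{0\tau}\oplus x_{1\tau}$ and $d_0\oplus d_1=c$. So the goal is derivable.

For the lower bound, let $A_j(x\oplus c)$ be derivable, with $x$ in the span of the $a_{\sigma,i}$. We claim that, for each $i$ and each word $\pi$ of length $j$, the message $x$ has an odd number of summands $a_{\sigma,i}$ with $\sigma$ beginning with $\pi$.

For $j=0$, compare the coefficients of $c_i$. For $j>0$, the message $x\oplus c$ is a sum of conclusions $x'\oplus d_\beta$ of the first rule. Since $d_0,d_1$ are independent, there is an odd number of these for each $\beta$. By induction and the premise $X_{j,\beta}(x')$, each such $x'$ has an odd count for every prefix of length $j$ that ends in $\beta$. It has no summands with the other prefixes. The claim follows.

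Taking $j=r$ shows that every derivation of the goal contains a message with $m2^r$ summands outside $C$. ∎
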